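# How Much Independence Can Observable Sources Create?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Nam, Hwang and Lee (2025) propose conditioning on a subset of the observable sources of a known causal graph, chosen to divide the hidden sources into as many independent groups as possible. We determine how far this scheme can be improved. For every graph, and for an open dense set of smooth positive models on the unit cube, subset selection is optimal among all auxiliaries: no function of the observable sources, even a randomized one, creates an independence among hidden sources that no subset creates. Reweighting the samples by a function of the observable sources is more powerful. We give a graphical criterion that is exact for reweighting on the same set of models. Reweighting can raise the number of groups from two to the number of hidden sources. When the groups need not cover all hidden sources, the optimum under conditioning has a min–max formula and is computable in polynomial time. The optimum under reweighting is NP-hard to approximate within $N^{1-\varepsilon}$ on graphs with $N$ nodes.

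## 1 Introduction

Many identifiability results in representation learning assume that the latent sources, or groups of them, are independent given an auxiliary variable (Hyvärinen, Sasaki and Turner 2019; Khemakhem et al. 2020; Zheng and Zhang 2023). The groups set the resolution of the conclusion, so finer groups are more useful.

Kim et al. (2025) turn this assumption into a design problem. Some nodes of a known latent causal graph are observable, and the learner decides which of them to condition on. Conditioning on a common cause removes dependence, while conditioning on a collider creates it. Their algorithm searches through subsets of the observable sources for the finest grouping.

Choosing a subset is a narrow use of these sources. A learner could train a network that maps them to a new auxiliary, hoping to keep the information about common causes and discard the information about colliders. A learner could also use them to rebalance the data. Both operations range over infinite-dimensional families and can be tuned to the distribution, so faithfulness does not say what they can achieve.

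We find the exact limits of both operations for an open dense set of smooth positive models on the unit cube.

1. **Learned auxiliaries gain nothing.** If no subset makes given groups independent, their conditional mutual information is bounded away from zero over all auxiliaries (Proposition 1a).
2. **Reweighting has an exact graphical limit.** If a graphical test succeeds, an explicit weight makes the groups independent. If it fails, no combination of a weight and an auxiliary does (Proposition 1b).
3. **The two limits can be far apart.** With $n$ hidden sources, conditioning may give only two groups while reweighting gives $n$. Computing the largest number of disjoint groups takes polynomial time in the first case and is NP-hard even to approximate in the second (Proposition 2).

These results concern independence among the true sources, which is the hypothesis of the identifiability theorems. They do not by themselves identify the mixing function.

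Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 states the results, and Sec. 5 gives examples. The proofs are in Appendices B and C.

## 2 Related Work

For conditioning on subsets, it is classical that the search for a d-separator can be restricted to ancestors (Acid and de Campos 1996; Tian, Paz and Pearl 1998; van der Zander, Liśkiewicz and Textor 2019). The converse question, whether d-separation accounts for all independences, is the question of faithfulness. Meek (1995) proved that faithfulness is typical in discrete models. Boeken, Forré and Mooij (2026) proved that it holds on an open dense set of nonparametric models. These theorems concern finitely many conditioning sets. Our bounds hold simultaneously for all functions of the observable sources and, in part (b), all reweightings. The infimum of conditional mutual information over processings of the conditioning variable is the intrinsic information of Maurer and Wolf (1999). Their idea of bounding it below by a shared secret underlies our Lemma 2.

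Reweighting is known to expose independences that conditioning cannot. These are Verma constraints, or dormant independences (Shpitser and Pearl 2008; Richardson et al. 2023; Thams et al. 2023). Schrouff et al. (2024) study the effect of one particular reweighting, data balancing, on a causal graph. Our weights come from the factorization of Tian and Pearl (2002). Our hull adapts the closure used in causal identification, called the hedge hull by Akbari, Etesami and Kiyavash (2022). The positive halves of Proposition 1 are therefore adaptations of known arguments. Our contributions are the matching lower bounds and the optimization results.

The closest earlier converse is due to Evans (2021). He characterizes the pairs of variables for which *some* model makes them equal and independent of the other measured variables. His parity construction, like that of Shpitser and Pearl (2006), is the model for ours. We treat any number of groups, and we place an obstruction arbitrarily near *every* smooth positive model. The criterion differs from his even for pairs, because our weights cannot depend on the variables being separated (Sec. 5.2).

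## 3 Preliminary

Let $G$ be a directed acyclic graph (DAG) on $V=H\sqcup O$, where $H\neq\emptyset$ is hidden and $O$ is observable. Write $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors.

### 3.1 Data Generating Process

The learner sees $z_O$ and a mixture $x=g(z)$. The sources $z\in[0,1]^V$ have law $P$ with density
$$p(z)=\prod_{v\in V}p_v(z_v\mid z_{\mathrm{pa}(v)}).\tag{1}$$
Let $\mathcal M$ be the set of tuples $(p_v)_{v\in V}$ of conditional densities that are $C^\infty$ and strictly positive on the closed cubes. We use the uniform topology and the $C^\infty$ topology on $\mathcal M$. Corollary 1 treats real-valued sources.

### 3.2 Ways of Using Observable Sources

An **auxiliary** is a random element $W$ of a standard Borel space with $W\perp z_H\mid z_O$. Thus $W$ is a possibly randomized function of $z_O$. Subset selection is the case $W=z_T$ with $T\subseteq O$, where we allow $T=\emptyset$.

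A **reweighting** of $P$ is a law
$$Q(dz)=\mu(dz_O)\,p(z_H\mid z_O)\,dz_H,$$
where $\mu$ is any probability measure. This includes importance weights $\omega(z_O)$ and subsampling based on $z_O$. It leaves the mixing function unchanged.

Both $W$ and $Q$ may be chosen with full knowledge of $p$.

### 3.3 Problem Formulation

A **query** consists of nonempty groups $B_1,\dots,B_d\subseteq H$ and a set $C\subseteq H$, all pairwise disjoint. Put $B=\bigcup_iB_i$ and $S=B\cup C$. We measure the remaining dependence, in nats, by
$$\Delta(Q,W)=\max_i\ I_Q\big(z_{B_i};z_{B\setminus B_i}\mid z_C,W\big).\tag{2}$$
This vanishes exactly when the groups are mutually independent given $(z_C,W)$. The factorization sought by Kim et al. is the case $C=\emptyset$. Allowing $C\ne\emptyset$ covers the other conditional independences among hidden sources. We ask when $\Delta$ can be made zero.

**Motivating Example.** Consider
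$$h_1\to o_1\leftarrow h_2,\qquad o_1\to o_2\to h_3,$$
with $O=\{o_1,o_2\}$. Conditioning on nothing leaves $h_3$ connected to $h_1$ and $h_2$. Conditioning on either observable opens the collider. After weighting by $1/p(z_{o_2}\mid z_{o_1})$, however, all three hidden sources are independent given $z_{o_2}$. We will see that, generically, no auxiliary achieves this without reweighting.

## 4 Method

### 4.1 Attainable Independence

For $K\subseteq V$ and $X\subseteq H$, keep the edges $u\to v$ with $u,v\in K$ and $u\in X$, and forget their directions. The connected components of the resulting graph on $K$ are the **$X$-components** of $K$. A set $K\supseteq S$ **splits** the query if no $(H\setminus C)$-component of $K$ meets two groups.

A set $K\supseteq S$ is **anchored** at $S$ if

- **(A1)** every node of $K\setminus S$ has a child in $K$, and
- **(A2)** every $H$-component of $K$ meets $S$.

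The set $S$ is anchored, and so is any union of anchored sets. Let $\mathrm{hull}(S)$ be the largest anchored set. By acyclicity, (A1) says that each node of $K$ has a directed path to $S$ inside $K$. Hence $\mathrm{hull}(S)\subseteq\mathrm{An}(S)$.

**Proposition 1.** *(Exact limits of observable sources). For every $G$ and $O$ there is a set $\mathcal U\subseteq\mathcal M$, open in the uniform topology and dense in the $C^\infty$ topology, with the following property. For each $p\in\mathcal U$ there is $\delta>0$ such that, for every query:*

*(a) If $\mathrm{An}(S)$ splits the query, then $\Delta(P,z_T)=0$ for $T=O\cap\mathrm{An}(S)$. Otherwise,*
$$\Delta(P,W)\ge\delta\quad\text{for every auxiliary }W.$$

*(b) If $\mathrm{hull}(S)$ splits the query, then $\Delta(\omega P,z_T)=0$ for the weight $\omega(z_O)$ and the set $T\subseteq O$ returned by Algorithm 1. Otherwise,*
$$\Delta(Q,W)\ge\delta\quad\text{for every reweighting }Q\text{ and every auxiliary }W.$$

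*The two assertions that $\Delta=0$ hold for every $p\in\mathcal M$.*

Two nodes of $\mathrm{An}(S)\cap(H\setminus C)$ share an $(H\setminus C)$-component exactly when a path inside $H\setminus C$ joins them in the moral graph of $\mathrm{An}(S)$. The condition in (a) is therefore the classical condition that $C$ and some subset of $O$ d-separate the groups. Part (a) says that subset selection is generically optimal among all auxiliaries.

For the lower bounds, we add a small, rapid oscillation to each relevant mechanism. The frequencies are chosen so that they cancel when all these mechanisms take part. This creates a correlation between a function of one group and a function of the other nodes of $S$. The first function is almost unpredictable from $(z_C,z_O)$, so no auxiliary can explain the correlation. In case (b), the correlation is present at every value of $z_O$, so no weight can average it away.

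**Corollary 1.** *(Real-valued sources). Among the absolutely continuous laws on $\mathbb R^V$ that factorize according to $G$, the conclusion of Proposition 1(a) holds on a set that is open and dense in total variation.*

**Remark 1.** *(Connection with faithfulness).* For $O=\emptyset$, Corollary 1 says that faithfulness is typical, which is the absolutely continuous version of the theorem of Boeken et al. Their proof starts from one model with a given dependence and interpolates towards it. Sec. 5.3 shows that, once $W$ is arbitrary, one such model does not imply typicality in an analytic family.

### 4.2 Counting the Groups

Now take $C=\emptyset$. As in Eq. 7 of Kim et al., the groups need not cover $H$. Let $\kappa_{\rm cond}$ be the largest number of groups in a query split by $\mathrm{An}(S)$. Let $\kappa_{\rm wt}$ be the largest number in a query split by $\mathrm{hull}(S)$. For $p\in\mathcal U$, these are the exact optima without and with reweighting.

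For $h\in H$, let $E_h$ be the set of pairs of hidden nodes that lie in a common family $\mathrm{fa}(v)$ with $v\in\mathrm{An}(h)$. Let $\nu$ be the largest number of nodes $h$ that can be assigned distinct pairs $e_h\in E_h$ so that these pairs form a forest on $H$.

**Proposition 2.** *(The number of groups).*

*(a) We have $\kappa_{\rm cond}=|H|-\nu$. Optimal groups and a conditioning set can be found in polynomial time.*

*(b) For every $n\ge3$, some DAG with $n$ hidden nodes and maximum degree three has $\kappa_{\rm cond}=2$ and $\kappa_{\rm wt}=n$. No DAG with $n$ hidden nodes has a larger ratio $\kappa_{\rm wt}/\kappa_{\rm cond}$.*

*(c) For every fixed $\varepsilon\in(0,1)$, approximating $\kappa_{\rm wt}$ within a factor $|V|^{1-\varepsilon}$ is NP-hard.*

For $p\in\mathcal U$, a single forest thus certifies that no learned auxiliary gives more groups.

Kim et al. also ask for the smallest optimal conditioning set. When the groups must cover $H$, this tie-break is the only hard part of their search.

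**Proposition 3.** *(Partitions of all hidden sources). The $H$-components of $\mathrm{An}(H)$ and of $\mathrm{hull}(H)$, intersected with $H$, are the unique finest partitions that these sets split. Both are computable in linear time. Finding a smallest $T\subseteq O$ that d-separates the groups of the first partition is NP-hard. Under the Exponential Time Hypothesis, it has no $2^{o(|V|)}$-time algorithm.*

### 4.3 Computing the Weights

For $K\subseteq V$, define
$$\overline K=\bigcup_{v\in K}\mathrm{fa}(v),\qquad q_K=\prod_{v\in K}p_v,\qquad \rho_K=\int q_K\,dz_{H\cap K}.$$

> **Algorithm 1: Reweighting by observable sources**
>
> **Input:** $G$, $O$ and $S\subseteq H$.
>
> 1. Set $K\leftarrow V$ and $\omega\leftarrow1$.
> 2. Delete from $K$ all nodes with no directed path to $S$ inside $K$.
> 3. Let $L$ be the union of the $H$-components of $K$ that miss $S$. Set $\omega\leftarrow\omega/\rho_L$ and $K\leftarrow K\setminus L$.
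> 4. Repeat steps 2 and 3 until $K$ no longer changes.
> 5. Return $K$, $\omega$ and $T=O\cap\overline K$.

Neither step deletes a node of an anchored set, and the final $K$ is anchored. Hence the algorithm returns $K=\mathrm{hull}(S)$. Although $\rho_L$ is defined through the latent mechanisms, Lemma 1 expresses it through the law of $z_O$. The weight can therefore be computed without knowing the mixing function or any hidden source.

## 5 Examples

### 5.1 From Two Groups to Complete Separation

Take hidden nodes $h_1,\dots,h_n$ and observable nodes $t_1,\dots,t_n,a_3,\dots,a_n$, with edges
$$t_i\to h_i\quad(1\le i\le n),\qquad h_{i-2}\to a_i\leftarrow h_{i-1},\quad a_i\to t_i\quad(3\le i\le n).$$
Every degree is at most three.

If $h_j$ is the last member of $S$ and $j\ge3$, then $\mathrm{An}(S)$ contains $a_3,\dots,a_j$. These nodes join $h_1,\dots,h_{j-1}$ into one component, so at most two groups are split. The pair $h_1,h_2$ is split, so $\kappa_{\rm cond}=2$.

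Now take $S=H$. No $t_i$ has a hidden parent, so (A2) excludes it from the hull. Then (A1) excludes every $a_i$. Thus $\mathrm{hull}(H)=H$, which spans no edge, and $\kappa_{\rm wt}=n$. After reweighting, the hidden sources have conditional density $\prod_ip_{h_i}(z_{h_i}\mid z_{t_i})$ given $(z_{t_1},\dots,z_{t_n})$. This is the fully factorized form used in nonlinear ICA.

### 5.2 What Reweighting Cannot Do

In $h_1\to o\leftarrow h_2$, $o\to h_3$, each pair of hidden nodes can be separated by conditioning. The whole graph is anchored at $H$, and one component contains both $h_1$ and $h_2$. So for $p\in\mathcal U$, no weight and auxiliary separate all three. The answer for several groups is not determined by the answers for pairs.

Next consider
$$h_1\to o_1\leftarrow h_0\to h_2,\qquad o_1\to o_2\to h_2,\qquad h_1\to o_2.$$
Dividing by $p(z_{o_2}\mid z_{o_1},z_{h_1})$ makes $z_{h_1}$ and $z_{h_2}$ independent, so this pair has a dormant independence. That weight uses a hidden source. The whole graph is anchored at $\{h_1,h_2\}$ and forms one $H$-component. For $p\in\mathcal U$, no use of $z_O$ covered by Proposition 1 exposes the independence.

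### 5.3 Linear Gaussian Models Behave Differently

Let $n\ge2$ hidden nodes form a complete DAG, and give each its own observable child. Then $\kappa_{\rm cond}=\kappa_{\rm wt}=1$. Consider centered linear Gaussian models on this graph. When the edges into $O$ have zero coefficients, auxiliaries have no effect.

When those coefficients are nonzero and the observable children have small noise, there is $s>0$ with
$$\Sigma_{H\mid O}\prec sI\prec\Sigma_H.$$
This is an open condition on the parameters. The vector $m=\mathbb E[z_H\mid z_O]$ has covariance $\Sigma_H-\Sigma_{H\mid O}$. It therefore has the law of $W+W'$, where $W$ and $W'$ are independent centered Gaussians with covariances $\Sigma_H-sI$ and $sI-\Sigma_{H\mid O}$.

Draw $W$ from its conditional law given $W+W'=m$. This is an auxiliary. The vector $z_H-W=(z_H-m)+W'$ is independent of $W$ and has covariance $sI$. Hence all $n$ hidden sources are independent given $W$.

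So the analogue of Proposition 1(a) fails on an open set of linear Gaussian parameters. By Corollary 1, this gain can be destroyed by arbitrarily small perturbations outside that family.

## 6 Conclusion

For generic smooth positive models, the subset selection of Kim et al. attains every independence among hidden sources that an auxiliary can attain. Further independence requires changing the distribution of the observable sources, and the hull describes exactly how much this gives. The gain can be as large as the difference between two groups and complete separation.

## A Discussion

**Independence and Identifiability.** We do not use Proposition 1 of Kim et al., which needs a further hypothesis when the observable sources enter the mixing. The usual rotation argument shows why (Hyvärinen and Pajunen 1999; Buchholz, Besserve and Schölkopf 2022).

Let $u$ be observable, and let $z_j=m_j(u)+s_j(u)\epsilon_j$ for $j=1,2$, with smooth $m_j$, smooth $s_j>0$ and independent standard Gaussian noises. Their rank assumption holds when the four functions $m_j/s_j^2$ and $1/s_j^2$ are linearly independent. Rotating $(\epsilon_1,\epsilon_2)$ by $\pi/4$ defines a map of $(u,z_1,z_2)$ that fixes $u$, preserves volume and the joint law, and mixes $z_1$ with $z_2$. The selection problem studied here does not depend on that proposition.

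## B Theoretical Analysis

### B.1 The Positive Statements

Call $K$ **closed** if it contains all hidden parents of its members. Then $\overline K\setminus K\subseteq O$. The function $q_K$ is a probability density on $[0,1]^{\overline K}$, under which the coordinates in $\overline K\setminus K$ are uniform.

**Lemma 1.** *Throughout Algorithm 1, the set $K$ is closed, and $\omega$ is a smooth positive function of $z_O$ determined by $G$, $S$ and the law of $z_O$. The measure $\omega P$ is a probability law under which $z_{\overline K}$ has density $q_K$.*

*Proof.* This holds initially. Let $K'$ be the set after one step.

In step 2, every parent in $K$ of a retained node is retained. So $K'$ is closed, and no deleted coordinate occurs in $q_{K'}$. Integrating out the deleted nodes in reverse topological order turns $q_K$ into $q_{K'}$. The remaining coordinates outside $\overline{K'}$ do not occur in $q_{K'}$, and integrating them out changes nothing.

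In step 3, both $K'$ and $L$ are unions of $H$-components of $K$, so both are closed. Hence $q_{K'}$ involves no hidden coordinate of $L$, and $q_L$ involves none of $K'$. It follows that $\rho_L$ is a smooth positive function of $z_{O\cap\overline K}$. After division by $\rho_L$, the marginal on $\overline K$ is $q_{K'}q_L/\rho_L$. Integrating out $z_{H\cap L}$ gives $q_{K'}$, which has total mass one.

It remains to express $\rho_L$ through observable quantities. Order $K$ topologically, and let $J$ be an initial segment. Under $q_K$, the coordinates in $(\overline K\setminus K)\cup(O\cap J)$ have density
$$\rho_J=\rho_{J\cap K'}\,\rho_{J\cap L}.$$
Appending a hidden node to $J$ changes neither factor. Appending an observable node changes only the factor to which it belongs. Taking successive ratios and telescoping gives
$$\rho_L=\prod_{v\in L\cap O}q_K\big(z_v\mid z_{\overline K\setminus K},\ (z_w)_{w\in K\cap O,\,w<v}\big).$$
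Each factor is a conditional density of the current reweighted law of $z_O$. ∎

Suppose that a closed set $K$ splits the query and that $z_{\overline K}$ has density $q_K$. Fix $z_C$ and $z_{O\cap\overline K}$. Each remaining coordinate $z_u$ occurs only in factors $p_v$ with $v$ in the $(H\setminus C)$-component of $u$. The conditional density therefore factorizes over these components, and the groups are conditionally independent.

Applying this to $K=\mathrm{An}(S)$ under $P$, and to $K=\mathrm{hull}(S)$ under $\omega P$, proves both positive statements of Proposition 1.

### B.2 A Witness Against All Auxiliaries

**Lemma 2.** *Let $f_1(z_{B_1})$ and $f_2(z_{S\setminus B_1})$ be measurable complex functions of modulus at most one. For any law $Q$ and any auxiliary $W$,*
$$\sqrt{2\Delta(Q,W)}\ \ge\ \Gamma(Q):=\big|\mathbb E_Q[f_1f_2]\big|-\mathbb E_Q\big|\mathbb E_Q[f_1\mid z_C,z_O]\big|.$$

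*Proof.* Put $Y=(z_C,W)$. Given $Y$, the function $f_2$ depends only on $z_{B\setminus B_1}$. Apply Pinsker's inequality conditionally on $Y$, and then Jensen's inequality:
$$\mathbb E\,\big|\mathbb E[f_1f_2\mid Y]-\mathbb E[f_1\mid Y]\,\mathbb E[f_2\mid Y]\big|\le\sqrt{2\Delta(Q,W)}.$$
Hence $|\mathbb E[f_1f_2]|\le\sqrt{2\Delta(Q,W)}+\mathbb E|\mathbb E[f_1\mid Y]|$.

Since $W\perp z_H\mid z_O$, we have $\mathbb E[f_1\mid z_C,z_O,W]=\mathbb E[f_1\mid z_C,z_O]$. The tower property now gives $\mathbb E|\mathbb E[f_1\mid Y]|\le\mathbb E|\mathbb E[f_1\mid z_C,z_O]|$. ∎

### B.3 Constructing a Witness Near Any Model

**Lemma 3.** *Let $K\supseteq S$ satisfy (A1). Suppose some $(H\setminus C)$-component of $K$ meets both $B_1$ and $B\setminus B_1$. Every $C^\infty$ neighborhood of every $p\in\mathcal M$ contains a model with functions $f_1,f_2$ as in Lemma 2 such that*
$$\big|\mathbb E[f_1f_2]\big|>\max_{z_C,z_O}\big|\mathbb E[f_1\mid z_C,z_O]\big|.\tag{3}$$
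*If $K$ also satisfies (A2), the model and functions can be chosen so that*
$$\min_{z_O}\ \mathrm{Re}\,\mathbb E[f_1f_2\mid z_O]>\max_{z_C,z_O}\big|\mathbb E[f_1\mid z_C,z_O]\big|.\tag{4}$$

*Proof.* Choose $r$ so that the neighborhood contains a $C^r$ ball around $p$. Put $D=K$ when proving (3), and $D=K\cap H$ when proving (4). Let $M$ be a large even integer, and set $\eta=M^{-r-1}$. All constants below are independent of $M$.

Write $e(t)=\exp(2\pi it)$. Let $\psi$ be the convolution of $\mathbf 1_{[1/4,3/4]}$ with a smooth probability density supported in $[-1/8,1/8]$. Then $0\le\psi\le1$, the support of $\psi$ lies in $[1/8,7/8]$, and $\psi=1$ on $[3/8,5/8]$. Moreover,
$$\int_0^1\psi(t)e(kt)\,dt=0\quad\text{for every nonzero even integer }k,\tag{5}$$
because the Fourier transform of the indicator vanishes at these frequencies.

*Step 1: the perturbation.* For each $u\in K$, list its children in $K$ as $v_1,\dots,v_k$. Define
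$$\xi_{v_ju}=3^j,\qquad \xi_{uu}=-\mathbf 1_S(u)-\sum_{j=1}^k3^j.$$
By (A1), $\xi_{uu}\ne0$. For $v\in K$, put
$$\ell_v(z)=\sum_{u\in\mathrm{fa}(v)\cap K}\xi_{vu}z_u,\qquad \beta_v(z)=\prod_{u\in\mathrm{fa}(v)\cap D}\psi(z_u),$$
and
$$\tilde p_v=p_v+\eta\,\beta_v\,\big(e(M\ell_v)+e(-M\ell_v)\big).$$
Leave the other mechanisms unchanged.

The added term is real and depends only on $z_{\mathrm{fa}(v)}$. Its integral in $z_v$ is zero, by (5) if $v\in D$ and by periodicity otherwise. Its $C^r$ norm is $O(1/M)$. For large $M$, the model $\tilde p$ therefore belongs to the given neighborhood in $\mathcal M$. Its joint density and all its marginals lie between two positive constants.

*Step 2: the expansion.* For $R\subseteq S$, let
$$F_R(z)=\prod_{u\in R}\psi(z_u)e(Mz_u).$$
Take $f_1=F_{B_1}$ and $f_2=F_{S\setminus B_1}$, so that $f_1f_2=F_S$. Expanding the product of the mechanisms gives
$$F_R\,\tilde p=\sum_{\sigma\in\{-1,0,1\}^K}\eta^{|\sigma|}A_{R,\sigma}(z)\;e\Big(M\sum_{u\in K}\theta_uz_u\Big).\tag{6}$$
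Here $|\sigma|$ counts the nonzero entries. Setting $\sigma_v=0$ outside $K$, the amplitude is
$$A_{R,\sigma}=\prod_{u\in R}\psi(z_u)\prod_{v:\sigma_v\ne0}\beta_v\prod_{v:\sigma_v=0}p_v,$$
which is smooth and independent of $M$. The frequency at $u$ is the integer
$$\theta_u=\big(\mathbf 1_R(u)-\mathbf 1_S(u)\sigma_u\big)+\sum_{j=1}^k3^j(\sigma_{v_j}-\sigma_u).$$

The coefficient of each power of $3$ lies in $\{-2,\dots,2\}$. Such a sum vanishes only if every coefficient vanishes, since otherwise the first nonzero coefficient would be divisible by $3$. Thus
$$\theta_u=0\iff
\begin{cases}\sigma_v=\sigma_u\text{ for every child }v\in K\text{ of }u,\text{ and}\\ \sigma_u=\mathbf 1_R(u)\text{ if }u\in S.\end{cases}\tag{7}$$

Suppose $u\in D$ and $\theta_u\ne0$. Then $u\in R$, or $\sigma$ is nonzero at $u$ or at one of its children. In each case $A_{R,\sigma}$ contains the factor $\psi(z_u)$. Repeated integration by parts in $z_u$ has no boundary terms. The integral of this term over $z_u$ is therefore $O(M^{-N})$ for every fixed $N$, uniformly in the other coordinates. We call such a term negligible.

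*Step 3: $f_1$ is nearly unpredictable.* Take $R=B_1$, and integrate (6) over $z_{H\setminus C}$. A term is negligible unless $\theta_u=0$ for all $u\in K\cap(H\setminus C)$. By (7), this requires $\sigma$ to be constant on each $(H\setminus C)$-component of $K$, equal to $1$ on $B_1$, and equal to $0$ on $B\setminus B_1$. Our hypothesis makes this impossible. Dividing by the density of $(z_C,z_O)$, we obtain
$$\max_{z_C,z_O}\big|\mathbb E[f_1\mid z_C,z_O]\big|=O(M^{-N})\quad\text{for every }N.\tag{8}$$

*Step 4: the correlation survives.* Take $R=S$.

For (3), integrate over all coordinates. Since $D=K$, a term is negligible unless $\theta_u=0$ throughout $K$. In that case $\sigma=1$ on $S$, and $\sigma$ is constant along every edge inside $K$. By (A1), $\sigma=1$ on all of $K$.

For (4), integrate over $z_H$ only. A term is negligible unless $\theta_u=0$ on $K\cap H$. In that case $\sigma=1$ on $S$, and $\sigma$ is constant on each $H$-component. By (A2), again $\sigma=1$ on all of $K$.

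For this remaining term, (7) gives $\theta_u=0$ at every node of $K$, including the observable ones. The term is thus $\eta^{|K|}A_{S,\mathbf 1}$. Its amplitude is nonnegative, and it is bounded below by a positive constant when $z_u\in[3/8,5/8]$ for all $u\in D$. Its integral is at least $c\eta^{|K|}$ for some $c>0$. In case (4) this holds uniformly in $z_O$, because $D\subseteq H$.

The left side of (3) or (4) is therefore at least
$$c'M^{-(r+1)|K|}-O(M^{-N})$$
for some $c'>0$. Choose $N>(r+1)|K|$ and compare with (8). The required inequality holds for all large even $M$. ∎

### B.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Only the lower bounds remain.

For each query not split by $\mathrm{An}(S)$, number the groups so that Lemma 3 applies to $K=\mathrm{An}(S)$. Consider the set of models that admit $f_1,f_2$ satisfying (3). For each query not split by $\mathrm{hull}(S)$, do the same with $K=\mathrm{hull}(S)$ and (4).

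Each of these sets is $C^\infty$-dense by Lemma 3. Each is open in the uniform topology, since for fixed $f_1,f_2$ both sides of (3) and (4) are continuous in $p$. It is then also $C^\infty$-open. There are finitely many such sets, so their intersection $\mathcal U$ is uniformly open and $C^\infty$-dense.

Fix $p\in\mathcal U$ and one witness for each set. Let $\gamma>0$ be the smallest gap in the resulting inequalities, or $\gamma=1$ if there are none. Inequality (3) gives $\Gamma(P)\ge\gamma$. Every reweighting $Q$ has the same conditional law of $z_H$ given $z_O$ as $P$, so the two conditional expectations in (4) are unchanged. Hence (4) gives $\Gamma(Q)\ge\gamma$ for every $Q$. Lemma 2 yields both lower bounds with $\delta=\gamma^2/2$. ∎

*Proof of Corollary 1.* The positive statement follows from the factorization argument in B.1. For the lower bound, identify $\mathbb R$ with $(0,1)$ by a diffeomorphism. We have
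$$\mathbb E\big|\mathbb E[f_1\mid z_C,z_O]\big|=\sup_{|\phi|\le1}\big|\mathbb E[f_1\,\phi(z_C,z_O)]\big|,$$
so $\Gamma$ is Lipschitz in total variation. Consider the laws for which every query not split by $\mathrm{An}(S)$ has a witness with $\Gamma>0$. They form an open set containing the laws from $\mathcal U$. It remains to show that the laws from $\mathcal M$ are dense.

Given any factorizing density $p$, approximate each $p_v$ by a smooth positive function in $L^1(P_{\mathrm{pa}(v)}\otimes dz_v)$. Normalizing in $z_v$ at most doubles the error and gives a mechanism $p'_v$. Replacing the mechanisms one at a time, in reverse topological order, gives
$$\|p-p'\|_1\le\sum_v\mathbb E_P\int|p_v-p'_v|\,dz_v,$$
which can be made arbitrarily small. ∎

## C Analysis of the Selection Problem

### C.1 Proof of Proposition 2

*Part (a).* Let $\mathrm{rk}(E)$ be the size of a largest forest in a set $E$ of pairs, and put $E(S)=\bigcup_{h\in S}E_h$.

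For $v\in\mathrm{An}(S)$, all hidden members of $\mathrm{fa}(v)$ lie in the $H$-component of $v$. Within an $H$-component, an observable node is adjacent only to its hidden parents. So two hidden nodes share an $H$-component of $\mathrm{An}(S)$ exactly when $E(S)$ connects them. The number of components that meet $H$ is therefore
$$c(S)=|H\cap\mathrm{An}(S)|-\mathrm{rk}(E(S)).$$

A split query with union $S$ has at most $c(S)$ groups. Conversely, the hidden parts of these components form a split query with union $S'=H\cap\mathrm{An}(S)$, because $\mathrm{An}(S')=\mathrm{An}(S)$. Since $S\subseteq S'$ and $E(S')=E(S)$, we get
$$\kappa_{\rm cond}=\max_Sc(S)=\max_{S\subseteq H}\big(|S|-\mathrm{rk}(E(S))\big).\tag{9}$$

We use the defect form of Rado's theorem (Rado 1942; Perfect 1969). For subsets $(E_h)_{h\in H}$ of a matroid, the largest number of indices that have distinct representatives forming an independent set equals
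$$\min_{S\subseteq H}\Big(|H\setminus S|+\mathrm{rk}\Big(\bigcup_{h\in S}E_h\Big)\Big).$$
For the matroid of forests this number is $\nu$, so (9) equals $|H|-\nu$.

The function $S\mapsto\mathrm{rk}(E(S))-|S|$ is submodular. Indeed, rank is monotone and submodular, $E(S_1\cup S_2)=E(S_1)\cup E(S_2)$, and $E(S_1\cap S_2)\subseteq E(S_1)\cap E(S_2)$. A submodular function can be minimized in polynomial time from an evaluation oracle (Schrijver 2000). For a minimizer $S$, the hidden parts of the components of $\mathrm{An}(S)$ are optimal groups, with conditioning set $O\cap\mathrm{An}(S)$.

*Part (b).* The example is in Sec. 5.1. Since $\kappa_{\rm wt}\le n$, it suffices to show that $\kappa_{\rm wt}\ge2$ implies $\kappa_{\rm cond}\ge2$.

Suppose a hull has two $H$-components that meet $H$. The hull is closed, so each of them contains a hidden node with no hidden parent. Call these nodes $h$ and $h'$, where $h'$ is not an ancestor of $h$. Then $h'$ has no child in $\mathrm{An}(\{h,h'\})$, so it is a component by itself. Hence $\kappa_{\rm cond}\ge2$.

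*Part (c).* Let $F$ be a graph on $\{1,\dots,n\}$ with independence number $\alpha$. Create hidden nodes $h_i$ and observable nodes $a_i,t_i$, with edges
$$h_k\to a_i\ \ (k<i),\qquad a_i\to t_i,\qquad h_i\to t_i,\qquad t_i\to h_j\ \ (i<j,\ ij\in E(F)).$$
The order $a_1,h_1,t_1,a_2,h_2,t_2,\dots$ is topological. We claim that
$$\alpha\le\kappa_{\rm wt}\le\alpha+2.\tag{10}$$

Let $J$ be independent in $F$, let $S=\{h_i:i\in J\}$, and let $K=\mathrm{hull}(S)$. We show by downward induction on $i$ that $a_i,t_i\notin K$, and that $h_i\in K$ only if $i\in J$. No $a_j$ with $j>i$ belongs to $K$. So any $H$-component of $K$ that meets $\{h_i,t_i\}$ is contained in this pair.

- If $i\notin J$, condition (A2) excludes both $h_i$ and $t_i$.
- If $i\in J$, each child $h_j$ of $t_i$ has $j>i$ and $j\notin J$. It is absent by induction, so (A1) excludes $t_i$.

In both cases (A1) then excludes $a_i$. Thus $K=S$, which spans no edge, and $\kappa_{\rm wt}\ge|J|$.

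For the upper bound, note that hulls are monotone: if $S'\subseteq S$, then $\mathrm{hull}(S')\cup S$ is anchored at $S$. Replacing each group of a split query by one of its nodes therefore leaves the query split. So suppose that $\mathrm{hull}(S)$ splits $S=\{h_i:i\in J\}$ into singletons.

Let $k<l<i<j$ belong to $J$, and suppose $ij\in E(F)$. Then $S\cup\{a_i,t_i\}$ is anchored. The path $a_i\to t_i\to h_j$ gives (A1), and the edges $h_k\to a_i$ and $h_i\to t_i$ give (A2). Hence $a_i$ lies in the hull and joins $h_k$ to $h_l$, a contradiction. So $J$ becomes independent after its two smallest elements are removed. This proves (10).

For every $\varepsilon'>0$, approximating $\alpha$ within $n^{1-\varepsilon'}$ is NP-hard (Zuckerman 2007). Since $|V|=3n$ and $\alpha\le\kappa_{\rm wt}\le3\alpha$, taking $\varepsilon'=\varepsilon/2$ proves (c). ∎

### C.2 Proof of Proposition 3

A set $K\supseteq H$ splits a partition of $H$ exactly when the hidden part of each $H$-component lies in one group. This gives the unique finest partition.

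The set $\mathrm{An}(H)$ is found by one graph search. A set containing $H$ is anchored at $H$ exactly when each of its observable nodes has a hidden parent and has a child in the set. So $\mathrm{hull}(H)$ is found by deleting the observable nodes with no hidden parent and taking the ancestors of $H$ in what remains. Both computations, and the computation of components, take linear time.

For hardness, let $F$ be a graph with $n$ vertices, $m$ edges and no isolated vertex. For each vertex $i$, create $h_i\to o_i$. For each edge $e=ij$, create
$$o_i\to o_e\leftarrow o_j,\qquad h_e\leftarrow o_e\to h'_e.$$
The nodes named $o$ are observable, and the others are hidden. The finest partition consists of singletons.

A separating set $T$ must contain every $o_e$, to separate $h_e$ from $h'_e$. It must then contain $o_i$ or $o_j$ for every edge $e=ij$, to block the path $h_i\to o_i\to o_e\leftarrow o_j\leftarrow h_j$.

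These conditions are also sufficient. Every path from $h_e$ or $h'_e$ to another hidden node is blocked at $o_e$. Every path between two nodes $h_i,h_j$ begins with $h_i\to o_i\to o_e\leftarrow o_k$ for some edge $e=ik$. Both $o_i$ and $o_k$ are non-colliders on it, and one of them is in $T$.

The smallest $|T|$ is therefore $m$ plus the vertex cover number of $F$, while $|V|=2n+3m$. Vertex cover is NP-hard, and it has no $2^{o(n+m)}$-time algorithm under the Exponential Time Hypothesis (Impagliazzo, Paturi and Zane 2001). ∎

## D Limitations and Future Works

**Genericity.** Our notion of a generic model is topological. The constant $\delta$ depends on the model and can be small, so learned auxiliaries may still reduce dependence substantially in practice. Parametric families need a separate analysis, as Sec. 5.3 shows.

**Available Information.** The lower bounds cover auxiliaries and weights computed from $z_O$. They do not cover procedures that first extract further information about the hidden sources from $x$.

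**Cost of Reweighting.** The results concern population distributions. The weights of Algorithm 1 can have high variance, and the best trade-off between the number of groups and the effective sample size remains open.
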